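# A Complete Criterion for Front-Door Bounds on Signed Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the front-door functional fails to identify a causal effect, it may still bound it. We determine when it does, for DAGs with latent variables and finite ordered state spaces in which some edges are known to be monotone. For arbitrary sets of treatments, mediators and outcomes, three graphical conditions imply that the functional stochastically dominates the interventional distribution. The conditions are also necessary once every variable other than the treatments has at least three states, and three cannot be lowered to two. For finite state spaces, this extends the criteria of Wu and Robeva and of Freni, Henckel and Weichwald from equality to inequality. We also construct a set of mediators satisfying the criterion in polynomial time whenever one exists. Among such sets that are unconfounded with the treatments, one gives the tightest bound in every model. Finally, for unrestricted finite state spaces, we obtain a complete criterion within strata of baseline covariates.

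## 1. Introduction

A graphical criterion tells an analyst when a fixed functional of the observed distribution can be trusted as a causal effect. For the adjustment formula
$$\sum_{\mathbf z}P(\mathbf y\mid \mathbf x^*,\mathbf z)P(\mathbf z),\tag{$*$}$$
Pearl's back-door criterion [8] is sufficient, and Shpitser, VanderWeele and Robins [11] found the exact condition. For the front-door functional
$$F_{\mathbf Z}(\mathbf y)=\sum_{\mathbf z}P(\mathbf z\mid \mathbf x^*)\sum_{\mathbf x}P(\mathbf y\mid \mathbf x,\mathbf z)P(\mathbf x),\tag{$**$}$$
Wu and Robeva [16] weakened Pearl's criterion to two requirements:

- (i) all back-door paths from $\mathbf X$ to $\mathbf Z$ are blocked;
- (ii) $\mathbf Z$ blocks all proper front-door paths from $\mathbf X$ to $\mathbf Y$.

They proved that (ii) is necessary and asked for an exact criterion. Freni, Henckel and Weichwald [2] have since supplied one.

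This leaves the question of what $(**)$ says on the graphs that the exact criterion rejects. Measured mediators seldom carry a whole effect, but the direction of some causal influences is often known. Such knowledge has long been used to sign the bias of $(*)$ [13, 14]. For $(**)$, Glynn and Kashin [4] derived bias formulas, and the counterexamples in [16] have a bias whose sign alternates with the length of a collider path. We know of no earlier graphical characterization of the direction of front-door bias.

To state ours, mark each edge as increasing, decreasing or unsigned. The *sign at $\mathbf x^*$* of a path from a treatment $X$ is the product of its edge signs if $X$ is set to its highest state. It is the opposite sign if $X$ is set to its lowest state, and zero otherwise. Give the outcomes a new common child $O$, and take the latent projection onto $\mathbf X\cup\mathbf Z\cup\{O\}$. A *mixed collider path* is a path in this projection of one of the forms
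$$X\ast\!\!\to Z_1\leftrightarrow\cdots\leftrightarrow Z_k\leftrightarrow O,\qquad Z\ast\!\!\to X_1\leftrightarrow\cdots\leftrightarrow X_k\leftrightarrow O.$$
Here $k\ge1$, the $X$'s are treatments, the $Z$'s are mediators, and $\ast\!\!\to$ stands for $\to$ or $\leftrightarrow$.

**Theorem 1.1 (Main Theorem).** *Let $G$ be a signed DAG with fixed finite ordered state spaces, of size at least two on $\mathbf X$ and at least three elsewhere. Fix a value $\mathbf x^*$. Then $F_{\mathbf Z}$ stochastically dominates $P(\mathbf y\mid \operatorname{do}(\mathbf x^*))$ in every positive monotone model of $G$ if and only if:*

- **(S1)** *there is no mixed collider path;*
- **(S2)** *every proper directed path from $\mathbf X$ to $\mathbf Y$ that avoids $\mathbf Z$ is negative at $\mathbf x^*$;*
- **(S3)** *every proper back-door trek from $\mathbf X$ to $\mathbf Y$ that meets $\mathbf Z$ is positive at $\mathbf x^*$.*

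Exchanging "positive" and "negative" gives the criterion for the opposite inequality. Thus two kinds of violation can be signed: causal paths that bypass the mediators, and confounding paths that run through them. In the presence of a mixed collider path, no assignment of edge signs makes $(**)$ a bound.

Section 2 gives definitions and tools, and Section 3 states the results. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 treats the choice of mediators and baseline covariates.

## 2. Preliminaries

### 2.1. Foundations and Problem Statement

**2.1.1. Notation and Standing Assumptions.** Throughout, $G$ is a finite DAG whose vertices are observed or latent. The sets $\mathbf X,\mathbf Y,\mathbf Z$ of treatments, outcomes and mediators are observed and disjoint, and $\mathbf X,\mathbf Y$ are nonempty. Each vertex has a finite, totally ordered state space, and each treatment has at least two states. We write $An(\cdot)$ for ancestors, counting each vertex as its own ancestor.

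Paths do not repeat vertices. A *trek* is a path without colliders, so it consists of two directed paths that share only their *source*. One of the two may be trivial. A path from $\mathbf X$ is *proper* if only its first vertex is a treatment, and *back-door* if its first edge points into that vertex. A path to $\mathbf Y$ may pass through other outcomes.

**2.1.2. Signed Causal Models.** In a *signed DAG*, each edge has a sign in $\{+1,-1,0\}$, where $0$ means unsigned. A *model* assigns to each vertex a kernel $P(v\mid pa(v))$. It is *positive* if the observed distribution is strictly positive. Following Wellman [15] and VanderWeele and Robins [14], we call it *monotone* if each tail probability $P(V\ge t\mid pa(v))$ is nondecreasing in every parent with a positive edge to $V$ and nonincreasing in every parent with a negative edge. Unsigned edges impose no restriction.

The sign of a path is the product of its edge signs. For a proper path from $X\in\mathbf X$, its *sign at $\mathbf x^*$* is this product multiplied by $+1$, $-1$ or $0$, according as $\mathbf x^*$ gives $X$ its greatest state, its least state, or neither.

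**2.1.3. The Bounding Problem.** Let $P_{\mathbf x^*}$ be the law of $\mathbf Y$ under $\operatorname{do}(\mathbf x^*)$, given by the truncated factorization. For laws on $\mathbf Y$, write $\mu\succeq\nu$ if $\mathbb E_\mu g\ge\mathbb E_\nu g$ for every coordinatewise nondecreasing $g$. We ask when $F_{\mathbf Z}\succeq P_{\mathbf x^*}$ in all positive monotone models.

Let $G^+$ be $G$ with a new binary sink $O$ and a positive edge $Y\to O$ for each outcome $Y$. A monotone model of $G^+$ is a monotone model of $G$ together with a nondecreasing function $g(\mathbf y)=P(O=1\mid\mathbf y)$. After rescaling $g$, our question is therefore whether the *bias*
$$b=\Phi_{\mathbf Z}-\mathbb E[O\mid \operatorname{do}(\mathbf x^*)],\qquad \Phi_{\mathbf Z}=\sum_{\mathbf x,\mathbf z}P(\mathbf x)P(\mathbf z\mid\mathbf x^*)\,\mathbb E[O\mid\mathbf x,\mathbf z],$$
is always nonnegative. Directed paths and treks to $\mathbf Y$ in $G$ correspond to those to $O$ in $G^+$, with the same signs.

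### 2.2. Technical Background and Tools

**2.2.1. Reversals.** Reversing the order of the states of a vertex, and flipping the signs of all edges at it, preserves monotonicity. A reversal outside $\mathbf X\cup\{O\}$ changes neither $b$ nor the sign of any path from $\mathbf X$ to $O$.

Suppose that a tree in $G^+$ has no unsigned edge and contains at most one vertex of $\mathbf X\cup\{O\}$. Then such reversals can make all its edges positive: root the tree at that vertex, if there is one, and work outwards.

**2.2.2. Structural Equations.** Taking conditional quantiles, we can write any monotone model as $V=f_V(pa(V),\varepsilon_V)$ with independent uniform variables $\varepsilon_V$. Each $f_V$ is nondecreasing in $\varepsilon_V$, and is monotone in each signed parent in the direction of the edge.

We use the Harris inequality (see [1]): two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

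**2.2.3. Latent Projection.** Call a vertex of $G^+$ *auxiliary* if it is not in $\mathbf X\cup\mathbf Z\cup\{O\}$. In particular, the outcomes are auxiliary. A directed path is *free* if its interior vertices are auxiliary.

The projection $G'=Pj(G^+,\mathbf X\cup\mathbf Z\cup\{O\})$ has an edge $A\to B$ if there is a free path from $A$ to $B$. It has an edge $A\leftrightarrow B$ if some auxiliary vertex has free paths to both. By starting at their last common vertex, we may take these two paths to form a trek.

Let $\mathbf D\subseteq\mathbf X\cup\mathbf Z$ consist of the vertices joined to $O$ by a path of bidirected edges in $G'$.

**Lemma 2.1.** *Condition (S1) fails if and only if some edge of $G'$ joins a treatment to a mediator and has an arrowhead at a vertex of $\mathbf D$.*

*Proof.* The first edge of a mixed collider path is such an edge. Conversely, follow such an edge $A\ast\!\!\to B$ by a bidirected path from $B$ to $O$. Starting from its last step between $\mathbf X$ and $\mathbf Z$, this walk is a mixed collider path. ∎

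## 3. Main results

We call (S1)–(S3) the *signed front-door criterion* at $\mathbf x^*$. Theorem 1.1 combines the next two statements.

**Theorem 3.1 (Sufficiency).** *If $\mathbf Z$ satisfies the criterion at $\mathbf x^*$, then $F_{\mathbf Z}\succeq P_{\mathbf x^*}$ in every positive monotone model, for all finite state spaces.*

**Theorem 3.2 (Necessity).** *Fix state spaces in which every vertex of $G$ outside $\mathbf X$ has at least three states. If $\mathbf Z$ violates the criterion at $\mathbf x^*$, then $F_{\mathbf Z}\not\succeq P_{\mathbf x^*}$ in some positive monotone model with these state spaces.*

Reversing all outcomes flips the sign of every path from $\mathbf X$ to $\mathbf Y$, and gives both theorems for lower bounds. In the examples, the treatments are binary and are set to $1$.

**Example 3.3.** Start from $X\to Z\to Y$ and $X\leftarrow U\to Y$, with $U$ latent, and make one of the following additions.

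- (a) Add an edge $X\to Y$. The effect is no longer identifiable. Still, $F_Z$ is an upper bound if the new edge is negative and a lower bound if it is positive. No other edge needs a sign.
- (b) Add a latent parent of $Z$ and $Y$. This creates the mixed collider path $X\to Z\leftrightarrow O$.
- (c) Add a latent parent of $X$ and $Z$. This creates the mixed collider path $Z\leftrightarrow X\leftrightarrow O$.

In (b) and (c), with state spaces as in Theorem 3.2, the bias takes both signs however the edges are signed.

**Example 3.4.** Consider two treatments and the graph with edges
$$X_1\to Z_1\to Y,\qquad X_1\leftarrow U_1\to Y,\qquad X_1\xrightarrow{-}Y,$$
$$X_1\to X_2\to Z_2\xrightarrow{+}Y,\qquad X_2\xleftarrow{+}U_2\xrightarrow{+}Z_2,$$
where $U_1,U_2$ are latent. The set $\mathbf Z=\{Z_1,Z_2\}$ violates both (i) and (ii). Here $\mathbf D=\{X_1\}$, so (S1) holds. The only directed path avoiding $\mathbf Z$ is negative, and the only proper back-door trek meeting $\mathbf Z$ is positive. Hence $F_{\mathbf Z}$ is an upper bound.

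**Example 3.5 (Three states are needed).** Let $G$ be $X\to Z\leftarrow Y$ with positive edges, so that (S1) fails. If $Z$ is binary, then
$$b=P(X{=}0)\,\bigl[P(Z{=}1\mid X{=}1)-P(Z{=}1\mid X{=}0)\bigr]\,\bigl[m(1)-m(0)\bigr]\ge0,$$
where $m(z)=\mathbb E[O\mid X{=}0,Z{=}z]$. This explains the direction of the discrepancy $8/15>1/2$ in the binary example of [16].

For ternary $Z$, define the following laws on $\{0,1,2\}$:
$$K_0=\tfrac14(2,1,1),\qquad K_1=\tfrac14(1,2,1),\qquad K_2=\tfrac14(0,1,3)\ \text{ or }\ \tfrac14(1,0,3).\tag{3.1}$$
With either choice, $K_0\preceq K_1\preceq K_2$. Let $X,Y$ be independent fair bits. Draw $Z$ from $K_2$ if $Y=1$, and from $K_X$ otherwise. The two choices give $F_Z(Y{=}1)=17/32$ and $23/48$, on opposite sides of the true value $1/2$.

Next we consider the choice of mediators from a set $\mathbf R$ of observed candidates, disjoint from $\mathbf X\cup\mathbf Y$.

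**Theorem 3.6 (Choice of mediators).** *Fix $\mathbf x^*$. The criterion can be checked in polynomial time, and one can compute in polynomial time a set $\widehat{\mathbf Z}\subseteq\mathbf R$ with the following properties.*

- *(a) If some subset of $\mathbf R$ satisfies the criterion, then $\widehat{\mathbf Z}$ does.*
- *(b) Suppose that there is no proper back-door trek from $\mathbf X$ to $\mathbf R$. Then for every $\mathbf Z\subseteq\mathbf R$ satisfying the criterion, $F_{\mathbf Z}\succeq F_{\widehat{\mathbf Z}}\succeq P_{\mathbf x^*}$ in every positive monotone model.*

In applications, $(**)$ is usually computed within strata of covariates. Let $\mathbf W$ be observed, with $An(\mathbf W)$ disjoint from $\mathbf X\cup\mathbf Y\cup\mathbf Z$, and put $\mathbf B=An(\mathbf W)\setminus\mathbf W$. For $W\in\mathbf W$, let $\mathbf B_W$ consist of the vertices of $\mathbf B$ with a directed path to $W$ that meets $\mathbf W$ only at its end. Merging overlapping sets $\mathbf B_W$ partitions $\mathbf B$ into *classes*.

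Form $G^{\mathbf W}$ by deleting $\mathbf W$ and all edges into $\mathbf B$, and then giving each class a new latent common parent with unsigned edges.

**Theorem 3.7 (Baseline covariates).** *For $\mathbf W$ as above, the following are equivalent.*

- *(a) In every positive monotone model of $G$, with arbitrary finite state spaces outside $\mathbf X$, and for every $\mathbf w$, the functional $(**)$ computed from $P(\cdot\mid\mathbf w)$ stochastically dominates $P(\mathbf y\mid\operatorname{do}(\mathbf x^*),\mathbf w)$.*
- *(b) $\mathbf Z$ satisfies the criterion at $\mathbf x^*$ in $G^{\mathbf W}$.*

### 3.1. Discussion and Implications

Both inequalities are guaranteed exactly when (S1) holds and there are no paths of the kinds named in (S2) and (S3). With all edges unsigned, this is a finite-state form of the identification theorem of [2], whose conditions (N2) and (N4) exclude collider paths of the same two shapes. The equality case is due to them.

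If the criterion holds with every treatment at its greatest state, then the opposite criterion holds with every treatment at its least state. The front-door contrast of any nondecreasing $g$ between these two settings is then at least the true contrast.

Some cases of Theorem 3.1 are familiar:

- For $\mathbf Z=\varnothing$, the functional is $P(\mathbf y)$, and the bound is that of monotone treatment response [6].
- When $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$, it is $P(\mathbf y\mid\mathbf x^*)$, and the bound is that of monotone treatment selection [7].
- In Example 3.3(a), it is the law of the outcome when only the mediator responds to the intervention, as shown by Fulcher et al. [3].

Our proof shows that (S1) lets the response and selection arguments work together. Theorem 3.2 shows that, with three or more states, there is no further source of a guaranteed sign.

## 4. Proof of Theorem 3.1

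**Step 0: Normalization.** Reverse each treatment that $\mathbf x^*$ sets to its least state. For each treatment set to an intermediate state, make its edges unsigned and reorder its states so that this state is the greatest. The model remains monotone. Now $\mathbf x^*$ is the greatest value of $\mathbf X$, and signs at $\mathbf x^*$ are ordinary signs.

Let $\mathbf M$ be the set of vertices, other than treatments, on free paths from $\mathbf X$ to $O$. For $V\in\mathbf M$, all free paths from $V$ to $O$ have the same nonzero sign. Indeed, by (S2), prefixing one fixed free path from $\mathbf X$ to $V$ makes each of them negative. Reverse those $V$ for which this common sign is negative. Then
$$\text{edges within }\mathbf M\text{ are positive, and edges from }\mathbf X\text{ to }\mathbf M\text{ are negative.}\tag{4.1}$$

Take structural equations as in Section 2.2.2. For a vertex $A$ of $G'$, let $N(A)$ consist of $A$ and the auxiliary vertices with a free path to $A$. Substituting the equations of these vertices gives
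$$A=\varphi_A(\mathbf X,\mathbf Z,\varepsilon),$$
where $\varphi_A$ depends only on the parents of $A$ in $G'$ and on the noise indexed by $N(A)$. For distinct $A,B$, the sets $N(A)$ and $N(B)$ meet exactly when $A\leftrightarrow B$.

No vertex of $N(O)\setminus\mathbf M$ has a parent in $\mathbf X\cup\mathbf M$. So (4.1) and induction along a topological order show that $\varphi_O(\mathbf x,\mathbf z,\varepsilon)$ is nonincreasing in $\mathbf x$.

**Step 1: A representation of the functional.** This step uses (S1) and the idea behind the factorization of Tian and Pearl [12].

By Lemma 2.1 and the definition of $\mathbf D$, no bidirected edge joins two of the sets
$$\mathbf D\cap\mathbf X,\qquad \mathbf D\cap\mathbf Z,\qquad(\mathbf X\cup\mathbf Z)\setminus\mathbf D.$$
The unions of $N(A)$ over these three sets are therefore disjoint. Let $\varepsilon^1,\varepsilon^2,\varepsilon^3$ be the corresponding noise vectors, and let $\varepsilon^4$ be all remaining noise. The function $\varphi_O$ does not involve $\varepsilon^3$.

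The event $\{\mathbf X=\mathbf x,\mathbf Z=\mathbf z\}$ says that $\varphi_A(\mathbf x,\mathbf z,\varepsilon)$ has the prescribed value for each $A\in\mathbf X\cup\mathbf Z$. By Lemma 2.1, the parents in $G'$ of $\mathbf D\cap\mathbf X$ are treatments, and those of $\mathbf D\cap\mathbf Z$ are mediators. So the event has the form
$$\{\varepsilon^1\in E_1(\mathbf x)\}\cap\{\varepsilon^2\in E_2(\mathbf z)\}\cap\{\varepsilon^3\in E_3(\mathbf x,\mathbf z)\}.$$

Given this event, the four noise vectors are independent. The conditional law of $\varepsilon^1$ does not depend on $\mathbf z$, so it is the law of $\varepsilon^1$ given $\mathbf X=\mathbf x$. The conditional law of $(\varepsilon^2,\varepsilon^4)$ does not depend on $\mathbf x$, so it is their law given $\mathbf X=\mathbf x^*,\mathbf Z=\mathbf z$. With tildes denoting an independent copy of the whole system, we obtain
$$\Phi_{\mathbf Z}=\mathbb E\bigl[\varphi_O(\widetilde{\mathbf X},\mathbf Z,\tilde\varepsilon^1,\varepsilon^2,\varepsilon^4)\bigm|\mathbf X=\mathbf x^*\bigr].$$

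Let $V^\circ$ be the value of $V$ when every equation receives $\mathbf x^*$ in place of its treatment arguments, as in a single-world intervention graph [10]. The treatments keep their own equations. Then $\mathbb E O^\circ=\mathbb E[O\mid\operatorname{do}(\mathbf x^*)]$. By induction along a topological order, $\{\mathbf X=\mathbf x^*\}=\{\mathbf X^\circ=\mathbf x^*\}$, and $\mathbf Z=\mathbf Z^\circ$ on this event.

Let $I$ be the indicator that $X^\circ$ takes its greatest state for every $X\in\mathbf X\setminus\mathbf D$. The conditioning event is then $\{\varepsilon^1\in E_1(\mathbf x^*)\}\cap\{I=1\}$. Both $I$ and $\mathbf Z^\circ$ are functions of $(\varepsilon^2,\varepsilon^3)$, so the condition on $\varepsilon^1$ can be dropped:
$$\Phi_{\mathbf Z}=\mathbb E\bigl[\varphi_O(\widetilde{\mathbf X},\mathbf Z^\circ,\tilde\varepsilon^1,\varepsilon^2,\varepsilon^4)\bigm| I=1\bigr].\tag{4.2}$$

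**Step 2: The directed paths.** Since $\widetilde{\mathbf X}\le\mathbf x^*$, replacing $\widetilde{\mathbf X}$ by $\mathbf x^*$ can only decrease (4.2). After that, $\tilde\varepsilon^1$ can be replaced by $\varepsilon^1$, because both are independent of $(\varepsilon^2,\varepsilon^3,\varepsilon^4)$. Hence
$$\Phi_{\mathbf Z}\ge\mathbb E[O^\circ\mid I=1].\tag{4.3}$$

**Step 3: The back-door treks.** We need a version of the covariance rule of VanderWeele and Robins [14] that puts no condition on pairs of overlapping directed paths.

**Lemma 4.1.** *Let $I,O$ be distinct binary sinks of a signed DAG. If every trek between them is positive, then $\operatorname{Cov}(I,O)\ge0$ in every monotone model.*

*Proof.* Delete all vertices outside $An(\{I,O\})$. Allow parallel edges, and require a vertex to be monotone in a parent only if all edges from that parent have the same nonzero sign.

If a vertex $V$ has exactly one child $C$, substitute its equation into that of $C$. Delete $V$, and replace each two-edge path $U\to V\to C$ by an edge carrying the product of the signs. The model remains monotone. A trek uses at most one edge into $C$, so every new trek comes from an old trek of the same sign. Repeating this, we may assume that every vertex except $I,O$ has at least two distinct children.

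Fix a topological order with $I,O$ last. We claim that any two distinct vertices have disjoint directed paths to $\{I,O\}$. Put a pebble on each, and repeatedly move the earlier pebble to a child not occupied by the other. Every vacated vertex precedes both pebbles, so the traced paths are disjoint. They end at $I$ and $O$, which proves the claim.

Now process the other vertices in reverse order. On reaching $V$, assume that all edges out of later vertices are positive. By the claim, any two edges out of $V$ with different heads extend to a trek between $I$ and $O$, whose sign is the product of their signs. It follows that all edges out of $V$ have one common nonzero sign. Reverse $V$ if that sign is negative. This preserves the signs of all treks between $I$ and $O$.

At the end all edges are positive. In the quantile representation of the resulting model, $I$ and $O$ are nondecreasing functions of independent noise. The Harris inequality applies. ∎

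The variables $V^\circ$ and $I$ form a monotone model. Its graph is obtained from $G^+$ by deleting the edges out of $\mathbf X$ and adding positive edges from $\mathbf X\setminus\mathbf D$ to $I$. A trek from $I$ to $O$ in this graph consists of an edge $I\leftarrow X$ and a proper back-door trek from $X$ to $O$. The latter meets $\mathbf Z$, since otherwise $X\leftrightarrow O$ and $X\in\mathbf D$. It is therefore positive by (S3).

Lemma 4.1 gives $\mathbb E[O^\circ\mid I=1]\ge\mathbb E O^\circ$. Together with (4.3), this proves $b\ge0$. ∎

## 5. Proof of Theorem 3.2

**Step 0: Reduction to small models.** Reverse treatments so that none is set to its least state. A treatment set to an intermediate state may be given either orientation. We may also give any sign to an unsigned edge, since this only shrinks the class of models. Thus we may assume that all edges are signed, and that one of the following exists:

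- a proper directed path from $\mathbf X$ to $O$ that avoids $\mathbf Z$ and has sign $+1$;
- a proper back-door trek from $\mathbf X$ to $O$ that meets $\mathbf Z$ and has sign $-1$;
- a mixed collider path.

Call a monotone model of $G^+$ *small* if the treatments have states $\{0,1\}$, with $\mathbf x^*=\mathbf 1$, every other vertex has at most three states, and
$$P(\mathbf x^*)>0,\qquad P(\mathbf x,\mathbf z)>0\ \text{ whenever }\ P(\mathbf x)P(\mathbf z\mid\mathbf x^*)>0.\tag{5.1}$$
Its bias is defined by omitting the terms of weight zero.

**Lemma 5.1.** *It suffices to find a small model with $b<0$.*

*Proof.* Embed each small state space increasingly in the prescribed one, sending the value $\mathbf 1$ of $\mathbf X$ to $\mathbf x^*$. Let each vertex read its parents through nondecreasing left inverses of these embeddings. Then mix each kernel with the uniform law, with weight $\delta>0$. The resulting model is positive and monotone.

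As $\delta\to0$, the interventional mean converges to that of the small model. By (5.1), so does every term of $\Phi_{\mathbf Z}$ with positive limiting weight. The other terms tend to zero because $0\le O\le1$. Hence $b<0$ for small $\delta$. ∎

Each model below lives on a tree in $G^+$. Vertices off the tree are constant, and treatments off the tree equal $1$. Vertices on the tree depend only on their parents in the tree, and copy their parent unless we say otherwise. Whenever the intervention leaves the law of $O$ unchanged, we have
$$b=\sum_{\mathbf x}P(\mathbf x)\sum_{\mathbf z}\bigl[P(\mathbf z\mid\mathbf x^*)-P(\mathbf z\mid\mathbf x)\bigr]\,\mathbb E[O\mid\mathbf x,\mathbf z].\tag{5.2}$$

**Step 1: Failure of (S2) or (S3).** Given the directed path, make all its edges positive by reversing interior vertices. Let its treatment be a fair bit, copied to $O$. Since $\mathbf Z$ is constant, $b=\frac12-1<0$.

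Given the trek, make all its edges positive except the edge into $O$. Its source draws a fair bit $U$, which is copied along both sides. Put $O=1-U$ and $P(X=1\mid U)=(1+U)/3$. Then $\mathbf Z$ determines $U$, condition (5.1) holds, and $b=\frac13-\frac12<0$.

From now on (S1) fails. We construct small models with both signs of $b$.

**Step 2: A common source.** Suppose first that an auxiliary vertex has free paths to a treatment $X$, to a mediator $Z$ and to $O$. Their union contains a directed tree with these three leaves. Make its edges positive, except possibly the edge into $O$.

For $0<t<1$, the root draws $S\in\{0,1,2\}$ with law $\frac13(1,2-2t,2t)$, and the interior vertices copy it. Let $X=0$ if $S=0$, and let $X$ be a fair bit otherwise. Draw $Z$ from the law $K_S$ in (3.1). Let $O=\mathbf 1\{S=2\}$ if the edge into $O$ is positive. If it is negative, use the complement, which only negates $b$.

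Put $K^t=(1-t)K_1+tK_2$. Then
$$P(X{=}0)=\tfrac23,\qquad P(z\mid X{=}1)=K^t(z),\qquad P(z\mid X{=}0)=\tfrac12\bigl(K_0(z)+K^t(z)\bigr).$$
So (5.1) holds, and (5.2) gives
$$\frac bt=\frac13\sum_z\frac{K^t(z)-K_0(z)}{K^t(z)+K_0(z)}\,K_2(z)\ \longrightarrow\ \frac{K_2(1)-K_2(0)}9=\pm\frac1{36}\qquad(t\to0).$$
The two choices of $K_2$ give both signs. For the rest of the proof, assume that there is no such common source.

**Step 3: Lifting a mixed collider path to a tree.** Choose a mixed collider path
$$A_0\ast\!\!\to A_1\leftrightarrow\cdots\leftrightarrow A_k\leftrightarrow A_{k+1}=O$$
with $k$ least. For $0\le i\le k$, choose a trek $\tau_i$ inducing the edge between $A_i$ and $A_{i+1}$. Write $u_i$ for its source, $L_i$ for its side ending at $A_i$, and $R_i$ for its side ending at $A_{i+1}$. Both sides include $u_i$. All sources are auxiliary, except that $u_0=A_0$ if the first edge is directed.

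**Lemma 5.2.** *If an auxiliary vertex $v$ lies on $\tau_i$ and $\tau_j$ with $i<j$, then one of the following holds:*

- *(a) $j=i+1$ and $v\notin L_i\cup R_j$;*
- *(b) $k=1$, $u_0=A_0$ and $v\in R_1$.*

*Proof.* Suppose that $v\notin L_i\cup R_j$. Then $v\in L_j$, so $u_i$ has a free path to $A_j$. This gives an edge $A_i\ast\!\!\to A_j$, which is bidirected if $i\ge1$. Minimality forces $j=i+1$.

Suppose now that $v\in L_i\cup R_j$. If $v\in L_i$, then $u_j$ has a free path to $A_i$. If $v\in R_j$, then $u_i$ has a free path to $A_{j+1}$. Either way there is an edge $A_i\ast\!\!\to A_{j+1}$, which is bidirected if $i\ge1$. It yields a shorter mixed collider path unless $(i,j)=(0,k)$.

So let $(i,j)=(0,k)$. If $v\in L_0$, then $u_k$ is a common source for $A_0,A_k,O$. If $v\in R_k$ and $u_0$ is auxiliary, then $u_0$ is a common source for $A_0,A_1,O$. Both are excluded. Hence $u_0=A_0$ and $v\in R_0\cap R_k$. Then $A_1\leftrightarrow O$, and minimality gives $k=1$. ∎

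If (b) occurs, which we call the *exceptional case*, let $v$ be the last vertex of $R_0$ on $R_1$. Replace $\tau_1$ by the trek whose sides are the parts of $R_0$ and $R_1$ starting at $v$. By acyclicity, the part of $R_0$ before $v$ avoids this new trek.

In all cases, for $1\le i\le k$, let $p_i$ be the first vertex of $R_{i-1}$ on $L_i$, and discard the part of $R_{i-1}$ after $p_i$. Consecutive treks now share exactly the vertex $p_i$, and other pairs are disjoint. Their union is therefore a tree $T$. In $T$, each $p_i$ has two parents, one on $R_{i-1}$ and one on $L_i$, except that $p_1=u_1$ in the exceptional case. All other vertices have at most one parent.

For $1\le i\le k$, let $e_i$ be the first edge of $R_i$. Deleting these edges leaves $k+1$ trees. One contains $A_0$ and $A_1$, exactly one of which is a treatment. Each of the others contains just one of $A_2,\dots,A_{k+1}$. By Section 2.2.1, we may assume that every edge of $T$ other than $e_1,\dots,e_k$ is positive.

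**Step 4: A model on the tree.** Each $u_i$ draws an independent fair bit $U_i$, which is copied along $T$. In crossing $e_i$, the bit becomes $U_i'=U_i$ or $U_i'=1-U_i$, according to the sign of $e_i$. Thus $A_0=U_0$ and $O=U_k'$. For $i\ge2$, the vertex $p_i$ computes $U_{i-1}'\vee U_i$, which is copied to $A_i$.

The vertex $p_1$ computes
$$S=U_1+\xi,\qquad\text{where }\ \xi=U_0\vee U_1\ \text{ or }\ \xi=U_0\wedge U_1.$$
The value $S$ is copied down $L_1$, and $A_1$ is drawn from a kernel that is stochastically nondecreasing in $S$, chosen in Step 6. If $p_1=A_1$, these operations are composed in one kernel.

For either choice of $\xi$, the value $S$ is nondecreasing in $(U_0,U_1)$, and both $\xi$ and $U_1$ are nondecreasing functions of $S$. So in the exceptional case, $p_1$ can draw $U_1$ as its own noise and store only $S$, from which the head of $e_1$ recovers $U_1$ monotonically.

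The model is therefore monotone in every case. The intervention does not change $O$, so (5.2) applies.

**Step 5: Reduction to the first collider.** We use a product of $2\times2$ matrices, as in the counterexample of Wu and Robeva [16]. For $i\ge2$, let the $(s,t)$ entry of $M_i(a)$ indicate whether $U_{i-1}=s$ and $U_i=t$ give $A_i=a$. The matrix $M_i(0)$ has a single nonzero entry, and $M_i(1)$ has determinant $\pm1$. Writing $\mathbf A=(A_2,\dots,A_k)$, we have
$$P(U_1=s,\ \mathbf A=\mathbf a,\ U_k=t)=2^{-k}\bigl[M_2(a_2)\cdots M_k(a_k)\bigr]_{s,t}.$$

If $\mathbf a\ne\mathbf 1$, the product is singular, so $U_1$ and $O$ are independent given $\mathbf A=\mathbf a$. If $\mathbf a=\mathbf 1$, it is nonsingular. Put $\rho=P(\mathbf A=\mathbf 1)>0$ and $Q=P(\cdot\mid\mathbf A=\mathbf 1)$, so that $Q=P$ when $k=1$. Nonsingularity gives
$$q=Q(U_1=1)\in(0,1),\qquad \mathbb E_Q[O\mid U_1]=\alpha+\beta U_1\ \text{ with }\beta\ne0.$$
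These constants do not depend on the choice of $\xi$ or of the kernel of $A_1$.

The bit $U_0$ is independent of $(U_1,\mathbf A,O)$, and $A_1$ depends only on $U_0,U_1$ and fresh noise. Hence $\mathbb E[O\mid A_0,A_1,\mathbf A=\mathbf a]$ does not depend on $(A_0,A_1)$ when $\mathbf a\ne\mathbf 1$. When $\mathbf a=\mathbf 1$, it equals $\alpha+\beta\,\mathbb E_Q[U_1\mid A_0,A_1]$.

**Step 6: Both signs occur.**

*Case 1: $A_0$ is a treatment.* Take $\xi=U_0\vee U_1$, so that $S=2$ if $U_1=1$ and $S=U_0$ otherwise. Draw $A_1$ from $K_S$. Condition (5.1) holds because $K_0$ and $K_1$ have full support.

Since $\mathbf A$ is independent of $A_0$, Step 5 shows that each $\mathbf a\ne\mathbf 1$ contributes zero to (5.2). For $\mathbf a=\mathbf 1$, we have
$$Q(A_1=\cdot\mid A_0=1)-Q(A_1=\cdot\mid A_0=0)=\tfrac{1-q}4(-1,1,0).$$
Therefore
$$b=\frac{\rho\beta(1-q)}8\,\bigl[h(1)-h(0)\bigr],$$
where
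$$h(z)=\mathbb E_Q[U_1\mid A_0=0,A_1=z]=\frac{qK_2(z)}{qK_2(z)+(1-q)K_0(z)}.$$
The first choice of $K_2$ gives $h(1)>0=h(0)$, and the second gives $h(0)>0=h(1)$.

*Case 2: $A_0$ is a mediator.* Put $P(A_1=1\mid S)=(1+\xi)/3$. Condition (5.1) holds because $\rho>0$ and this probability lies strictly between $0$ and $1$.

In (5.2), the terms with $\mathbf a\ne\mathbf 1$ vanish by Step 5, and so does the term $\mathbf x=\mathbf x^*$. Only $A_1=0,\ \mathbf A=\mathbf 1$ remains. Thus
$$b=\rho\,\beta\,Q(A_1=0)\,\Delta_1\Delta_2,$$
where
$$\Delta_1=Q(U_0=1\mid A_1=1)-Q(U_0=1\mid A_1=0),$$
$$\Delta_2=\mathbb E_Q[U_1\mid U_0=1,A_1=0]-\mathbb E_Q[U_1\mid U_0=0,A_1=0].$$

Under $Q$, the bits $U_0,U_1$ are independent and nondegenerate. So $Q(A_1=1\mid U_0)$ is strictly increasing, and $\Delta_1>0$. The sign of $\Delta_2$ is that of the determinant of the matrix $P(A_1=0\mid U_0,U_1)$. This matrix is
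$$\frac13\begin{pmatrix}2&1\\1&1\end{pmatrix}\ \text{ for }\xi=U_0\vee U_1,\qquad \frac13\begin{pmatrix}2&2\\2&1\end{pmatrix}\ \text{ for }\xi=U_0\wedge U_1,$$
and the two determinants have opposite signs.

In both cases some small model has $b<0$, and Lemma 5.1 completes the proof. ∎

## 6. Proofs of Theorems 3.6 and 3.7

### 6.1. Proof of Theorem 3.6

**Step 1: Checking the conditions.** Condition (S1) is checked with Lemma 2.1, and (S2) by a search over pairs of a vertex and a sign. Call a vertex *forbidden* if it lies on a proper back-door trek from $\mathbf X$ to $O$ that is not positive at $\mathbf x^*$. Condition (S3) says that $\mathbf Z$ has no forbidden vertex.

We find the forbidden vertices by the method of Perl and Shiloach [9]. Delete the edges out of $\mathbf X$, and take a topological order with $\mathbf X\cup\{O\}$ last. Start two pebbles on one vertex outside this set. Repeatedly move an earliest pebble to a child not occupied by the other.

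As in Lemma 4.1, a run ending at a treatment and $O$ traces a proper back-door trek. Every such trek is traced by some run. Recording the two positions and the product of the signs gives at most $3n^2$ states, where $n$ is the number of vertices of $G^+$. A forward and a backward search find all states on runs that trace a trek not positive at $\mathbf x^*$. The forbidden vertices are the positions in these states.

**Step 2: The construction.** Start with the vertices of $\mathbf R\cap An(\mathbf X\cup\mathbf Y)$ that are not forbidden. While the current set violates (S1), take an edge as in Lemma 2.1 and remove its mediator endpoint. The final set $\widehat{\mathbf Z}$ satisfies (S1) and (S3).

We claim that if $Z$ is removed from the current set $\mathbf Z_1$, then every $\mathbf Z_2\subseteq\mathbf Z_1$ containing $Z$ violates (S1). The offending edge persists in the projection for $\mathbf Z_2$, so we need only show that its arrowhead endpoint stays in $\mathbf D$.

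Each $A\in\mathbf X\cup\mathbf Z_1\cup\{O\}$ has a directed path, possibly trivial, to $\mathbf X\cup\{O\}$. Let $t(A)$ be its first vertex in $\mathbf X\cup\mathbf Z_2\cup\{O\}$. If $A\leftrightarrow B$ for $\mathbf Z_1$, then $t(A)=t(B)$ or $t(A)\leftrightarrow t(B)$ for $\mathbf Z_2$. The map $t$ fixes $O$ and both ends of the offending edge, and the claim follows.

Now let $\mathbf Z\subseteq\mathbf R$ satisfy the criterion, and put $\mathbf Z'=\mathbf Z\cap An(\mathbf X\cup\mathbf Y)$. The projection for $\mathbf Z'$ is an induced subgraph of that for $\mathbf Z$, and both sets meet the same directed paths to $\mathbf Y$. So $\mathbf Z'$ also satisfies the criterion. By the claim, none of its vertices is ever removed, and $\mathbf Z'\subseteq\widehat{\mathbf Z}$. Condition (S2) passes to supersets, which proves (a).

**Step 3: Optimality.** Under the hypothesis of (b), no edge of $G'$ between a mediator and a treatment has an arrowhead at the treatment. Hence $(\mathbf X,I,\varepsilon^1)$ is a function of the noise indexed by $\bigcup_{X\in\mathbf X}N(X)$, and is independent of $(\mathbf Z^\circ,\varepsilon^2,\varepsilon^4)$. So (4.2) becomes
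$$\Phi_{\mathbf Z}=\mathbb E\,O^{\mathbf Z},$$
where $V^{\mathbf Z}$ is the value of $V$ when the treatments keep their natural values and $\mathbf Z$ is set to $\mathbf Z^\circ$. The same formula holds for $\widehat{\mathbf Z}$.

Only ancestors of $O$ matter here, so by Step 2 we may assume $\mathbf Z\subseteq\widehat{\mathbf Z}$. Normalize as in (4.1) for $\mathbf Z$. On $\mathbf Z$ and on $N(O)\setminus\mathbf M$, the three values $V^{\mathbf Z},V^{\widehat{\mathbf Z}},V^\circ$ agree. On $\mathbf M$, induction gives
$$V^{\mathbf Z}\ge V^{\widehat{\mathbf Z}}\ge V^\circ.$$
Indeed, for $V\notin\widehat{\mathbf Z}$ both inequalities follow from (4.1) and $\mathbf X\le\mathbf x^*$. For $V\in\widehat{\mathbf Z}$ the same argument gives $V^{\mathbf Z}\ge V^\circ=V^{\widehat{\mathbf Z}}$. Taking expectations at $V=O$ proves (b). ∎

### 6.2. Proof of Theorem 3.7

**Step 1: (b) implies (a).** Apart from vertices of $\mathbf W$, the kernel of each vertex of $An(\mathbf W)$ involves at most one class. So the classes are independent given $\mathbf W=\mathbf w$. Let the new parent of each class draw the configuration of that class from its conditional law.

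The vertices outside $An(\mathbf W)$ keep their kernels, with $\mathbf w$ substituted. This represents $P(\cdot\mid\mathbf w)$ and $P(\cdot\mid\operatorname{do}(\mathbf x^*),\mathbf w)$ by one positive monotone model of $G^{\mathbf W}$. Apply Theorem 3.1.

**Step 2: (a) implies (b).** If (b) fails, Theorem 3.2 gives a counterexample on $G^{\mathbf W}$. We realize it as a stratum of a model of $G$.

Let $H_C$ be the new parent of a class $C$. Each $V\in C$ draws an independent *guess* $h_V$, with probability proportional to $P(H_C=h_V)^{1/|C|}$. It then draws $a_V$ from its kernel in the counterexample, given $H_C=h_V$.

In topological order, give each $V\in An(\mathbf W)$ the state $(a_V,c_V,m_V)$, ordered lexicographically. The remaining coordinates are defined as follows.

- For $V\in\mathbf B$, the list $m_V$ consists of $h_V$ and the lists of its parents in $\mathbf B$. Lists are ordered arbitrarily.
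- For $V\in\mathbf W$, we put $a_V=0$, and $m_V$ indicates whether all guesses in the lists of its parents in $\mathbf B$ agree.
- In both cases, $c_V=\theta_V+\sum_{U\to V}\operatorname{sign}(U\to V)\operatorname{rank}(U)$. Here $\operatorname{rank}(U)$ is the position of the state of $U$ in its state space. The variable $\theta_V$ is independent and uniform on $\{-n_V,\dots,n_V\}$, where $n_V$ bounds the absolute value of the sum.

Raising a signed parent leaves $a_V$ fixed and moves $c_V$ strictly in the required direction. So these kernels are monotone. Vertices outside $An(\mathbf W)$ use their kernels from the counterexample. They ignore $\mathbf W$ and read only the first coordinates of their parents in $\mathbf B$, which is again monotone.

Consider the stratum $\mathbf w$ in which every $W\in\mathbf W$ has state $(0,0,1)$. The event $c_W=0$ has probability $1/(2n_W+1)$ whatever the parents of $W$ are. For the guesses and the $a_V$, conditioning on $\mathbf w$ therefore amounts to conditioning on agreement within each class. The common guess of $C$ then has the law of $H_C$, so the counterexample is reproduced in this stratum.

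Finally, mix every kernel with a small multiple of the uniform law. The model becomes positive, and the strict violation persists because all $P(\mathbf w,\mathbf x,\mathbf z)$ were already positive. ∎

## 7. Concluding Remarks and Further Questions

Theorem 1.1 decides when edge signs make the front-door functional a bound on an interventional distribution, provided that the variables other than the treatments have at least three states. Two neighbouring problems remain open.

The first is to allow variables that are known to be binary. The criterion is still sufficient, but Example 3.5 shows that some mixed collider paths then acquire a sign.

The second is to sign a contrast without signing its two terms. Here too the criterion is sufficient and not necessary. Take $Z\to X\leftarrow U\to Y$ with positive edges and binary $X$, so that (S1) fails. Put $\pi=P(X=1)$, $e(z)=P(X=1\mid z)$ and
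$$c(z)=\mathbb E[O\mid X=1,z]-\mathbb E[O\mid X=0,z]\ge0.$$
Since $O$ is independent of $Z$, the front-door contrast between $x^*=1$ and $x^*=0$ equals
$$-\frac{\mathbb E\bigl[(e(Z)-\pi)^2\,c(Z)\bigr]}{\pi(1-\pi)}.$$
It never exceeds the true contrast, which is zero, although each of its two terms can err in either direction.

## References

[1] J. D. Esary, F. Proschan and D. W. Walkup. Association of random variables, with applications. *Ann. Math. Statist.* 38, 1967.

[2] F. Freni, L. Henckel and S. Weichwald. Necessary and sufficient graphical conditions for front-door identification of interventional distributions. arXiv:2612.17270, 2026.

[3] I. R. Fulcher, I. Shpitser, S. Marealle and E. J. Tchetgen Tchetgen. Robust inference on population indirect causal effects: the generalized front door criterion. *J. R. Stat. Soc. B* 82, 2020.

[4] A. N. Glynn and K. Kashin. Front-door versus back-door adjustment with unmeasured confounding: bias formulas for front-door and hybrid adjustments with application to a job training program. *J. Amer. Statist. Assoc.* 113, 2018.

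[5] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[6] C. F. Manski. Monotone treatment response. *Econometrica* 65, 1997.

[7] C. F. Manski and J. V. Pepper. Monotone instrumental variables: with an application to the returns to schooling. *Econometrica* 68, 2000.

[8] J. Pearl. Causal diagrams for empirical research. *Biometrika* 82, 1995.

[9] Y. Perl and Y. Shiloach. Finding two disjoint paths between two pairs of vertices in a graph. *J. ACM* 25, 1978.

[10] T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs). CSSS Working Paper 128, University of Washington, 2013.

[11] I. Shpitser, T. VanderWeele and J. M. Robins. On the validity of covariate adjustment for estimating causal effects. *Proc. UAI*, 2010.

[12] J. Tian and J. Pearl. A general identification condition for causal effects. *Proc. AAAI*, 2002.

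[13] T. J. VanderWeele. The sign of the bias of unmeasured confounding. *Biometrics* 64, 2008.

[14] T. J. VanderWeele and J. M. Robins. Signed directed acyclic graphs for causal inference. *J. R. Stat. Soc. B* 72, 2010.

[15] M. P. Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence* 44, 1990.

[16] C. Wu and E. Robeva. Generalization of Pearl's front-door criterion. arXiv:2604.15288, 2026.
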